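# A Square Law for Human-Aligned Online Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated judges are assessed by their rank correlation with human ratings, but online ensembles of judges come with guarantees for pointwise losses. This paper determines how much rank correlation can be guaranteed under distribution shift. Suppose humans rate on a $K$-point scale and the best ensemble in hindsight has correlation $c$. An efficient online judge that labels a vanishing fraction of the stream attains $c^2$, for Spearman's $\rho$ and Kendall's $\tau$ simultaneously. The square cannot be avoided. For Spearman's $\rho$, the optimal guarantee is $\Theta(c^2)$ for every $K\ge4$, and on a seven-point scale it is at most $2c^2$ for all $c\le0.19$. For Kendall's $\tau$, it is of order $c^2+c/K^{3/2}$, up to a logarithmic factor in the second term. If the stream cannot react to the judge and $K\le1/c$, the optimal Kendall guarantee rises to $c/\sqrt K$, again up to logarithms. The impossibility results hold even for judges that see every label and know the rating distribution of every item.

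## 1 Introduction

An LLM judge in deployment scores items one at a time, while the mix of items changes and few human ratings are available. Its quality is usually reported as the Spearman or Kendall correlation between the scores it issued and human Likert ratings.

Ghari et al. (2026) address this setting by combining a distilled judge with its teacher online. They prove sublinear regret against the best linear ensemble for convex pointwise losses, and they evaluate the method by rank correlation. These objectives can disagree. Suppose one type of item is rated 2 with probability 0.6 and 4 otherwise, and an equally frequent type is rated 3 with probability 0.6 and 1 otherwise. The predictor that minimizes absolute error has $\tau=-0.14$, while the opposite ordering has $\tau=0.14$.

This raises the question of whether any online judge can match the *rank correlation* of the best ensemble. The answer is no, because the best order for two items can depend on items that have not yet arrived. This paper determines what can be guaranteed instead. The main contributions are:

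- **The Sampling Judge:** A label-efficient judge that attains the square of the best correlation in hindsight on every stream (Theorem 1).
- **Optimality for Spearman's $\rho$:** A matching bound that uses two reference judges and a single distribution shift (Theorem 2).
- **Optimal Rates for Kendall's $\tau$:** Nearly matching bounds for every $c$ and $K$, and a polynomial separation between adaptive and oblivious streams (Theorem 3).

The square law also holds for the tie-corrected coefficients (Theorem 4).

## 2 Related Work

**Online ensembling and ranking.** Learning under a label budget is well understood for pointwise losses (Cesa-Bianchi et al., 2005; Ghari et al., 2026). Online pairwise learning evaluates the current model on pairs of examples (Wang et al., 2013), and online ranking reorders a fixed set in each round (Ailon, 2013). Here, scores are irrevocable and are compared across rounds. The closest protocol is that of Kotłowski et al. (2024). They obtain vanishing regret for concave confusion-matrix metrics on i.i.d. data and show that it can fail on adversarial inputs. This paper treats rank correlations and finds the best guarantee that survives.

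**Forecasting.** The forecaster in Section 3.1 instantiates a known template for outcome indistinguishability (Dwork et al., 2021; Noarov et al., 2023; Farina and Perdomo, 2026). The last of these works also treats censored labels. The inequality that produces the square is a rank version of Spearman's (1904) attenuation principle. The use of these tools for online rank correlation, and the proof that the outcome is optimal, are the new parts.

**Dice and convex geometry.** Pairwise comparison of distributions is nontransitive (Steinhaus and Trybuła, 1959), which already complicates batch ranking with ordinal labels (Uematsu and Lee, 2015). Charikar et al. (2007) turn signed sums into orderings offline. The hard stream for Theorem 3 is related to Nazarov's theorem that a curve whose convex hull contains the unit ball of $\mathbb R^d$ has length $\Omega(d^{3/2})$ (Ghomi and Wenk, 2022). It uses small-ball chaining (Talagrand, 1993) and nearly orthogonal vectors as in Chakrabarti and Regev (2012). The corresponding algorithms borrow the determinant potential of online Lewis weights (Woodruff and Yasuda, 2022).

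## 3 Proposed Online Evaluation with Sampled Ratings

In round $t=1,\dots,T$, the environment chooses an item $x_t\in\mathcal X$ and a hidden rating $r_t\in[K]$, where $K\ge2$. The judge sees $x_t$, issues a score $s_t$, and may then query $r_t$. Its expected number of queries is at most an integer $S\le T$. An *adaptive* environment sees earlier scores. An *oblivious* environment sees nothing that the judge does.

Scores come from a fixed set of $M$ real numbers, with $\log M=o(T)$. Some limit on precision is necessary. Without one, a judge that sees every label could place each new score between the earlier low-rated and high-rated items, and separate them perfectly without predicting anything.

The judge is compared with a class $\mathcal F$ of reference judges $f:\mathcal X\to\mathbb R$. Let $N$ be the number of distinct sets $\{x:f(x)\le z\}$. For all linear ensembles of $d$ base judges with $m$ output values each, Sauer's lemma gives $\log N=O(d^2\log m)$.

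For finitely supported signed measures on $\mathbb R$, define the antisymmetric bilinear form
$$W(p,q)=\sum_{a,b}p(a)q(b)\operatorname{sgn}(a-b).$$
Numbers are identified with point masses. For sequences of distributions $\mu=(\mu_t)$ and $p=(p_t)$ with averages $\bar\mu$ and $\bar p$, let
$$\tau(\mu,p)=\frac1{T^2}\sum_{t,t'}W(\mu_t,\mu_{t'})W(p_t,p_{t'}),\qquad 
\rho(\mu,p)=\frac3T\sum_tW(\mu_t,\bar\mu)W(p_t,\bar p).\tag{1}$$
Both lie in $[-1,1]$. Up to a factor $1+O(1/T)$, $\tau(s,r)$ and $\rho(s,r)$ are the expected Kendall and Spearman coefficients when ties are broken at random.

Throughout, $\Gamma$ denotes either coefficient, $f$ also denotes the sequence $(f(x_t))$, and $C$ is a universal constant that may change between lines.

### 3.1 Learning from Budgeted Labels

The judge first forecasts a distribution $p_t$ on $[K]$. A *scoring rule* then maps $p_1,\dots,p_t$, and possibly a random seed $\omega$, to a distribution $\mu_t$ over scores. Write $\mu_t^\omega[p]$ for its output when the current forecast is $p$.

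The forecaster maintains $J=2K(N+M)$ tests
$$\psi_t(p,r)=\pm\phi_t(p)\big(\mathbf 1\{r\le k\}-p(\le k)\big),\qquad k\in[K],$$
where $\phi_t(p)$ is either $\mathbf 1\{f(x_t)\le z\}$ or $\mu^\omega_t[p](\le z)$. Set $\beta=S/T$ and $\eta=\beta\sqrt{(\log J)/S}$. Round $t$ has four steps.

1. For each $\omega$, weight the tests in proportion to $\exp(\eta\sum_{t'<t}\hat\psi_{t'})$. Let $G_t(p,r)$ be their weighted mean, averaged over the law of $\omega$.
2. Starting from the uniform distribution, compute $p^{(1)},\dots,p^{(S)}$ by
$$p^{(i+1)}(r)\propto p^{(i)}(r)\exp\Big(\sqrt{2(\log K)/S}\;G_t(p^{(i)},r)\Big).$$
3. Draw $p_t$ uniformly from these iterates, and draw $s_t\sim\mu_t$.
4. With probability $\beta$, query $r_t$ and set $\hat\psi_t=\psi_t(p_t,r_t)/\beta$ for every test. Otherwise set $\hat\psi_t=0$.

### 3.2 Generating Scores

The **sampling judge** uses the rule $\mu_t=p_t$. It reports one draw from its forecast, so it behaves like a second annotator. It needs no seed, has $M=K$, and runs in time polynomial in $N$, $K$ and $S$ per round.

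For Kendall's $\tau$ and very small $c$, a different rule does better. It records directions in the earlier forecasts and places later items so as to exploit them. Appendix B develops the tools for this rule.

## 4 Results

Judges and environments are sequences indexed by $T$, with any budget $S\to\infty$. For $c\in(0,1)$, the *guaranteed correlation* $V_\Gamma(c,K)$ is the supremum of all $v\le1$ with the following property. For every finite $\mathcal X$ and $\mathcal F$, there is a judge such that, in every adaptive environment,
$$\liminf_{T\to\infty}\mathbb E\max_{f\in\mathcal F}\Gamma(f,r)\ge c\quad\Longrightarrow\quad\liminf_{T\to\infty}\mathbb E\,\Gamma(s,r)\ge v .$$
Define $V^{\rm obl}_\Gamma\ge V_\Gamma$ in the same way for oblivious environments. Vanishing regret would give $V_\Gamma\ge c$.

### 4.1 The Square Guarantee

**Theorem 1.** *In every adaptive environment, and for both coefficients, the sampling judge satisfies*
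$$\mathbb E\,\Gamma(s,r)\ \ge\ \mathbb E\max_{f\in\mathcal F}\Gamma(f,r)^2-C\sqrt{\frac{\log(KN)}S}.$$
*In particular, $V_\Gamma(c,K)\ge c^2$.*

### 4.2 Spearman Correlation

**Theorem 2.** *For all $K\ge4$ and $c\in(0,1)$,*
$$c^2\le V_\rho(c,K)\le V^{\rm obl}_\rho(c,K)\le Cc^2 .$$
*If $K\ge7$ and $c\le1/\sqrt{27}$, then $V_\rho^{\rm obl}(c,K)\le2c^2$.*

For example, the proof gives a seven-point stream on which one of two reference judges has $\rho\approx0.192$, while no online judge exceeds $0.071$ in expectation as $T\to\infty$.

### 4.3 Kendall Correlation

**Theorem 3.** *For all $K\ge2$ and $c\in(0,1)$,*
$$\frac1C\Big(c^2+\frac{c}{K^{3/2}\log^{5/2}(K/c)}\Big)\le V_\tau(c,K)\le C\Big(c^2+\frac c{K^{3/2}}\Big),\tag{2}$$
$$\frac1C\Big(c^2+\frac{c}{\sqrt K\log^{5/2}(K/c)}\Big)\le V^{\rm obl}_\tau(c,K)\le C\Big(c^{3/2}+\frac c{\sqrt K}\Big).\tag{3}$$

Thus $V_\tau=\Theta(c^2)$, with no logarithmic loss, whenever $K\ge c^{-2/3}$. At $K=\lceil1/c\rceil$, the oblivious value is $c^{3/2}$ up to logarithms, so adaptivity changes the exponent.

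All upper bounds in Theorems 2 and 3 use classes of linear ensembles. They remain valid if the judge sees every past rating and is told the distribution of $r_t$ before scoring.

### 4.4 Tie Corrections

Let $D_\tau(\nu)=1-\sum_z\nu(z)^2$ and $D_\rho(\nu)=1-\sum_z\nu(z)^3$. The usual tie-corrected coefficients are
$$\Gamma^\circ(\mu,p)=\frac{\Gamma(\mu,p)}{\sqrt{D_\Gamma(\bar\mu)D_\Gamma(\bar p)}},$$
with $0/0=0$. Call an environment *nondegenerate* if, for some $\delta>0$, the probability that $D_\Gamma(\bar r)\ge\delta$ tends to one.

**Theorem 4.** *(i) For fixed $K$ and $N$, in every nondegenerate environment, the sampling judge satisfies $\mathbb E\Gamma^\circ(s,r)\ge\mathbb E\max_f\Gamma^\circ(f,r)^2-o(1)$.*

*(ii) For every $c\le1/200$, there is a nondegenerate environment in which $\mathbb E\max_f\Gamma^\circ(f,r)\ge c-o(1)$ and every judge has $\mathbb E\Gamma^\circ(s,r)\le Cc^2+o(1)$. For $\rho$ it is adaptive with $K=4$. For $\tau$ it is oblivious with $K\le c^{-2}$.*

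## 5 Conclusion

Under distribution shift, no online judge can always match the best ensemble in the metrics by which judges are reported. A judge can always attain the square of that ensemble's correlation by imitating a second annotator. Up to constants, this is optimal for Spearman's $\rho$ on every scale with at least four points, and for Kendall's $\tau$ on fine scales against adaptive streams.

## A Analysis of the Forecaster

The following lemmas allow ratings to be replaced by distributions. Let
$$F_{\mu,p}(z,k)=\frac1T\sum_t\mu_t(\le z)\,p_t(\le k).$$

**Lemma A.1.** *(i) $|\Gamma(\mu,p)-\Gamma(\mu',p')|\le45\|F_{\mu,p}-F_{\mu',p'}\|_\infty$.*

*(ii) If $r_t$ has conditional law $p_t$ given the past, $p_t$ and $s_t$, then $\mathbb E\|F_{s,r}-F_{s,p}\|_\infty\le\sqrt{2\log(2MK)/T}$. The same holds with scores and ratings interchanged.*

**Lemma A.2.** *Suppose the scoring rule has no seed or the environment is oblivious. Then the judge of Section 3.1 satisfies*
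$$\mathbb E\|F_{s,r}-F_{\mu,p}\|_\infty+\mathbb E\max_f\|F_{f,r}-F_{f,p}\|_\infty\le C\sqrt{(\log J)/S}.$$

Every hard environment below draws $r_t$ afresh from a chosen distribution $p_t$. By Lemma A.1, it suffices there to bound $\Gamma(s,p)$ and $\Gamma(f,p)$.

## B Dice, Sketches, and Small Balls

The first lemma encodes inner products as comparisons between dice. It is used to construct both hard ratings and good scores. Set $\kappa=1/100$.

**Lemma B.1.** *For every $m$, there are distributions $P_a,Q_b$ on $[6m]$, indexed by the unit $\ell_1$ ball of $\mathbb R^m$, such that*
$$W(P_a,P_{a'})=W(Q_b,Q_{b'})=0,\qquad W(P_a,Q_b)=\kappa\langle a,b\rangle .$$

The second lemma builds, online, a signed summary that is large in every direction.

**Lemma B.2.** *Let $\lambda\ge1$ and $\Lambda=\log(1+T/\lambda)$. Given distributions $p_1,\dots,p_n$ on $[K]$ with $n\le T$, one can choose $a_t\in\mathbb R^K$ from $p_1,\dots,p_t$, with $\|a_t\|_1\le1$, so that for every $v\in[-1,1]^K$,*
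$$\mathbb E\Big\|\sum_t\langle p_t,v\rangle a_t\Big\|_\infty\ge\frac{\sum_t|\langle p_t,v\rangle|}{4K^\gamma\sqrt\Lambda}-\lambda\sqrt K .$$
*A deterministic rule achieves $\gamma=3/2$. A rule whose seed is independent of $(p_t)$ and $v$ achieves $\gamma=1/2$.*

The third lemma finds many directions in which a path stays small.

**Lemma B.3.** *There is a universal $C_1$ with the following property. Suppose a list of at most $n$ vectors $u_t\in\mathbb R^d$ satisfies $\|\sum_{t\in I}u_t\|_2^2\le\Delta|I|$ for every interval $I$ of the list. Then*
$$\Big\{g\in[-1,1]^d:\ \Big|\sum_{t\in I}\langle g,u_t\rangle\Big|\le48\sqrt{n\Delta/d}\ \text{ for every interval }I\Big\}$$
*has standard Gaussian measure at least $e^{-C_1d}$.*

## C Proofs

### C.1 Proof of Lemma A.1

(i) Let $(A,B),(A',B'),(A'',B'')$ be independent with distribution function $F_{\mu,p}$. Then
$$\tau=\mathbb E[\operatorname{sgn}(A-A')\operatorname{sgn}(B-B')],\qquad\rho=3\,\mathbb E[\operatorname{sgn}(A-A')\operatorname{sgn}(B-B'')].$$
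The function $\operatorname{sgn}(a-a')=1-\mathbf 1\{a\le a'\}-\mathbf 1\{a<a'\}$ is a signed sum of three indicators of lower sets. Replace the law of one pair at a time. This changes $\tau$ by at most $9+9$, and $\rho$ by at most $3(9+3+3)$, times the distance between the distribution functions.

(ii) The function $T(F_{s,r}-F_{s,p})$ is determined by its values at $MK$ points. Each value is a martingale with increments in $[-1,1]$. The bound follows from Hoeffding's lemma and the maximal inequality for subgaussian variables. ∎

### C.2 Proof of Lemma A.2

Assume $S\ge\log J$, since otherwise the claim is trivial. Then $\eta\le\beta$.

Every test has mean zero when $r\sim p$, so $\sum_rp(r)G_t(p,r)=0$ for every $p$. The standard regret bound for the exponential weights in step 2 therefore gives
$$\max_r\frac1S\sum_iG_t(p^{(i)},r)\le\sqrt{2(\log K)/S}.$$
Since $r_t$ is fixed before $p_t$ is drawn, $\mathbb EG_t(p_t,r_t)$ obeys the same bound.

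For each $\omega$, apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to the sum of the weights in step 1. Then average over $\omega$ and take expectations. The estimates are unbiased and have conditional second moment at most $1/\beta$. Hence
$$\mathbb E\max_\psi\sum_t\hat\psi_t\le\frac{\log J}\eta+T\sqrt{\frac{2\log K}S}+\frac{\eta T}\beta ,$$
where $\omega$ is drawn independently of the interaction.

The differences $\psi_t(p_t,r_t)-\hat\psi_t$ have conditional mean zero. Their absolute values and conditional second moments are at most $1/\beta$. The same exponential inequality gives
$$\mathbb E\max_\psi\sum_t\big(\psi_t(p_t,r_t)-\hat\psi_t\big)\le\frac{\log J}\eta+\frac{\eta T}\beta .$$
Adding the two bounds yields
$$\mathbb E\max_\psi\frac1T\sum_t\psi_t(p_t,r_t)\le6\sqrt{(\log J)/S}.$$
Under either hypothesis, the items, ratings and forecasts are independent of the actual seed, so this bound holds for the actual seed. The maximum equals the larger of $\|F_{\mu,r}-F_{\mu,p}\|_\infty$ and $\max_f\|F_{f,r}-F_{f,p}\|_\infty$. Lemma A.1(ii) bounds the remaining distance $\|F_{s,r}-F_{\mu,r}\|_\infty$. ∎

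### C.3 Proof of Theorem 1

For a numerical sequence $f$, counting untied pairs and using the variance formula for midranks gives
$$\frac1{T^2}\sum_{t,t'}W(f_t,f_{t'})^2=D_\tau(\bar f),\qquad\frac3T\sum_tW(f_t,\bar f)^2=D_\rho(\bar f).$$
Applying Cauchy–Schwarz to either formula in (1) then gives
$$\Gamma(f,p)^2\le D_\Gamma(\bar f)\,\Gamma(p,p)\le\Gamma(p,p).\tag{4}$$
For the sampling judge, $\mu=p$. By Lemmas A.1 and A.2, replacing $\Gamma(p,p)$ by $\Gamma(s,r)$ and $\max_f\Gamma(f,p)^2$ by $\max_f\Gamma(f,r)^2$ costs at most $C\sqrt{(\log J)/S}$ in expectation. Here $\log J\le C\log(KN)$. The bound on $V_\Gamma$ follows from Jensen's inequality. ∎

### C.4 Proof of Theorem 2

The lower bound is Theorem 1. For the upper bounds, use the following distributions, and let $B_-$ be the reflection of $B_+$ about the midpoint of the scale.

| Scale | $A_+$ | $A_-$ | $B_+$ | $w$ |
|---|---|---|---|---|
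| 7 points | $\frac12\delta_2+\frac12\delta_6$ | $\delta_4$ | $\frac13\delta_1+\frac23\delta_5$ | $1/3$ |
| 4 points | $\frac12\delta_1+\frac12\delta_4$ | $\frac12\delta_2+\frac12\delta_3$ | $\frac14\delta_1+\frac34\delta_3$ | $1/8$ |

Direct calculation gives $W(A_+,A_-)=0$ and $W(A_x,B_\sigma)=wx\sigma$ for $x,\sigma\in\{\pm1\}$.

Let $\mathcal F=\{x\mapsto x,\ x\mapsto-x\}$, and let $\sigma$ be a uniform sign. Take an even $n$, with $\varepsilon=1-n/T$ converging to a chosen value in $(0,1/\sqrt3]$. For $t\le n$, let $x_t$ alternate between $\pm1$, with $p_t=A_{x_t}$. For $t>n$, let $x_t=0$ and $p_t=B_\sigma$.

Then $W(p_t,\bar p)=w\varepsilon\sigma x_t$ for every $t$. Every score sequence therefore satisfies
$$\rho(s,p)=\frac{3w\varepsilon}{T^2}\sum_{t'=1}^T\sigma H(s_{t'}),\qquad H(z)=\sum_{t\le n}x_t\operatorname{sgn}(s_t-z).\tag{5}$$

The reference judge $f(x)=\sigma x$ has $W(f_t,\bar f)=\sigma x_t(1+\varepsilon)/2$. Its correlation is
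$$c=\tfrac32w\varepsilon(1-\varepsilon^2),$$
which covers $(0,w/\sqrt3]$ as $\varepsilon$ varies.

For an online judge, $s_1,\dots,s_n$ are independent of $\sigma$. The terms with $t'\le n$ in (5) thus have mean zero. For $z<z'$, the difference $H(z)-H(z')$ is a combination of the $x_t$ with coefficients in $[0,2]$. Exactly $n/2$ of the $x_t$ have each sign, so $\max H-\min H\le n$. Each term with $t'>n$ consequently has mean at most $n/2$, and
$$\mathbb E\rho(s,p)\le\tfrac32w\varepsilon^2(1-\varepsilon)=\frac{2c^2}{3w(1-\varepsilon)(1+\varepsilon)^2}\le\frac{2c^2}{3w}.$$
The last step uses $\varepsilon+\varepsilon^2\le1$.

The choice $w=1/3$ gives $2c^2$. The choice $w=1/8$ gives $16c^2/3$ for $c\le1/\sqrt{192}$. For larger $c$, use $V_\rho^{\rm obl}\le1\le192c^2$. ∎

### C.5 Proof of Lemma B.1

On $\{-2,\dots,2\}$, let $\nu$ be uniform and set
$$o=\tfrac1{10}(-1,2,0,-2,1),\qquad e=\tfrac15(1,-1,0,-1,1).$$
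We have $W(k,\nu)=2k/5$ and $W(\cdot,e)=\frac15(1,1,0,-1,-1)$. Hence $W(o,\nu)=W(\nu,e)=0$ and $W(o,e)=1/25$.

For $i\in[m]$ and $\alpha\in[-1,1]$, let $P_{i,\alpha}$ be the equal mixture of $\delta_{-i}$ and the translate of $\nu+\alpha o$ by $5i$. Define $Q_{i,\alpha}$ in the same way with $e$ in place of $o$.

In a comparison of two such distributions, the two terms that pair a negative point with a positive point cancel. If the indices differ, the comparison of the negative parts also cancels that of the positive parts. So $W$ vanishes between two $P$'s and between two $Q$'s, and
$$W(P_{i,\alpha},Q_{j,\alpha'})=\mathbf 1\{i=j\}\,\alpha\alpha'/100.$$
Set $P_a=\sum_i|a_i|P_{i,\operatorname{sgn}a_i}+(1-\|a\|_1)P_{1,0}$, and define $Q_b$ likewise. Bilinearity gives the identities. Finally, relabel the $6m$ support points in increasing order. ∎

### C.6 Proof of Lemma B.2

Write $R=\sum_t|\langle p_t,v\rangle|$.

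**Deterministic rule.** Start from $X_0=\lambda I$ and set
$$z_t=X_{t-1}^{-1}p_t,\qquad w_t=\|z_t\|_1,\qquad a_t=z_t/w_t,\qquad X_t=X_{t-1}+p_ta_t^\top .$$
Since $X_{t-1}a_t=p_t/w_t$,
$$X_tX_t^\top\succeq X_{t-1}X_{t-1}^\top+2p_tp_t^\top/w_t.\tag{6}$$
All singular values therefore stay at least $\lambda$, and $w_t\le\sqrt K/\lambda\le K$. Moreover,
$$\frac{\det X_t}{\det X_{t-1}}=1+\frac{\|z_t\|_2^2}{w_t}\ge1+\frac{w_t}K\ge e^{w_t/(2K)}.$$
Since $\|X_n\|_{\rm op}\le\lambda+n$, it follows that $\sum_tw_t\le2K^2\Lambda$. By (6) and Cauchy–Schwarz,
$$K\|X_n^\top v\|_\infty^2\ge2\sum_t\frac{\langle p_t,v\rangle^2}{w_t}\ge\frac{R^2}{K^2\Lambda}.$$
The claim follows from $X_n^\top v=\lambda v+\sum_t\langle p_t,v\rangle a_t$.

**Randomized rule.** Start from $\Sigma_0=\lambda^2I$ and set
$$w_t=(p_t^\top\Sigma_{t-1}^{-1}p_t)^{1/2}\le1,\qquad\Sigma_t=\Sigma_{t-1}+p_tp_t^\top/w_t .$$
Since $w_t\ge\|p_t\|_2\|\Sigma_{t-1}\|_{\rm op}^{-1/2}$, each step increases $\|\Sigma_t\|_{\rm op}^{1/2}$ by at most $1/2$. Each step multiplies the determinant by $1+w_t\ge e^{w_t/2}$. Hence $\sum_tw_t\le4K\Lambda$.

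The seed consists of $Y_0\sim\mathcal N(0,\lambda^2I)$ and independent standard normals $g_t$. Put $Y_t=Y_{t-1}+g_tp_t/\sqrt{w_t}$, so that $Y_t$ has covariance $\Sigma_t$. Choose
$$a_t=\operatorname{sgn}(\xi_t)\,e_1,\qquad\xi_t=p_t^\top\Sigma_{t-1}^{-1}Y_{t-1}.$$
For $v\ne0$, let $Z=\langle v,Y_n\rangle$ and $U=\sum_t\langle p_t,v\rangle^2/w_t$. Then
$$\operatorname{Var}\xi_t=w_t^2,\qquad\operatorname{Cov}(\xi_t,Z)=\langle p_t,v\rangle,\qquad\operatorname{Var}Z=U+\lambda^2\|v\|_2^2.$$
The signs of centered jointly Gaussian variables with correlation $y$ have correlation $\frac2\pi\arcsin y$. Since $y\arcsin y\ge y^2$,
$$\mathbb E\Big|\sum_t\langle p_t,v\rangle\operatorname{sgn}\xi_t\Big|\ge\sum_t\langle p_t,v\rangle\,\mathbb E[\operatorname{sgn}\xi_t\operatorname{sgn}Z]\ge\frac2\pi\frac U{\sqrt{U+\lambda^2\|v\|_2^2}}\ge\frac2\pi\big(\sqrt U-\lambda\sqrt K\big).$$
Cauchy–Schwarz gives $\sqrt U\ge R/\sqrt{4K\Lambda}$, which completes the proof. ∎

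### C.7 Proof of Lemma B.3

Pad the list with zeros to a length in $[n,2n)$ that is a power of two. Choose $k$ with $d/2<2^k\le d$. For each of the $2^j$ dyadic intervals $I$ at level $j$, impose the constraint
$$\Big|\sum_{t\in I}\langle g,u_t\rangle\Big|\le\sqrt{2n\Delta}\;2^{-k/2-|j-k|/4}.$$
Every interval is a disjoint union of at most two dyadic intervals per level, and $\sum_{i\in\mathbb Z}2^{-|i|/4}<12$. These constraints therefore imply the bound $48\sqrt{n\Delta/d}$ on every interval.

For standard Gaussian $g$, a sum at level $j$ has standard deviation at most $\sqrt{2n\Delta}\,2^{-j/2}$. Šidák's (1967) inequality states that centered jointly Gaussian variables satisfy $\Pr(\forall i:|Z_i|\le b_i)\ge\prod_i\Pr(|Z_i|\le b_i)$. Apply it to the dyadic constraints together with $|g_i|\le1$.

Write $\chi(b)=-\log\Pr(|\mathcal N(0,1)|\le b)$. The negative logarithm of the measure is at most
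$$d\,\chi(1)+2^k\sum_{i\in\mathbb Z}2^i\chi\big(2^{i/2-|i|/4}\big).$$
The terms are $O(|i|2^i)$ as $i\to-\infty$ and decay doubly exponentially as $i\to\infty$. The total is therefore at most $C_1d$. ∎

### C.8 Proof of Theorem 3

**Step 1: The lower bounds.** Theorem 1 gives the term $c^2$. Since the judge may depend on $c$, it suffices to obtain the second term separately.

Set $y=K/c\ge2$, $L=\lceil\log_2(4/c)\rceil$ and $\lambda=Ty^{-13}$. For large $T$, $\lambda\ge1$. Divide time into $2^L$ consecutive periods whose lengths differ by at most one. A *block* is a dyadic union of at least two periods, so every round lies in $L$ blocks. Apply Lemma B.1 with $m=K2^L$, and give each block its own $K$ coordinates.

In each block, run Lemma B.2 on the forecasts in the left half, and assign $P_{a_t}$ to each round $t$ of that half. For a round $t'$ in the right half, put $v_{t'}(k)=W(k,p_{t'})$. Choose a signed coordinate vector $b_{t'}$ such that
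$$\Big\langle b_{t'},\sum_{t\text{ in left half}}\langle p_t,v_{t'}\rangle a_t\Big\rangle=\Big\|\sum_{t\text{ in left half}}\langle p_t,v_{t'}\rangle a_t\Big\|_\infty ,$$
and assign $Q_{b_{t'}}$ to it. Let $\mu_t$ be the average of the $L$ distributions assigned to round $t$. This is a scoring rule whose score set does not depend on $T$.

Rounds in the same period have $W(\mu_t,\mu_{t'})=0$. Rounds $t<t'$ in different periods lie in opposite halves of exactly one block, and $W(\mu_t,\mu_{t'})=\kappa L^{-2}\langle a_t,b_{t'}\rangle$ with the vectors of that block. Since $W(p_t,p_{t'})=\langle p_t,v_{t'}\rangle$,
$$\tau(\mu,p)=\frac{2\kappa}{L^2T^2}\sum_{\text{blocks}}\ \sum_{t'\text{ in right half}}\Big\|\sum_{t\text{ in left half}}\langle p_t,v_{t'}\rangle a_t\Big\|_\infty .$$

Let $A=T^{-2}\sum_{t,t'}|W(p_t,p_{t'})|$. Pairs within a period contribute at most $c/4+1/T$ to $A$. Lemma B.2 gives
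$$\mathbb E\tau(\mu,p)\ge\frac\kappa{L^2}\left(\frac{\mathbb EA-c/4-1/T}{4K^\gamma\sqrt\Lambda}-2L\sqrt K\,y^{-13}\right).$$
Here $\gamma=3/2$ in adaptive environments. In oblivious environments the forecasts are independent of the seed, so $\gamma=1/2$ is available.

From $L\le3y$ and $\Lambda\le14\log y$ we get $32LK^2\sqrt\Lambda/c\le y^{13}$. The last term in the parentheses is therefore at most $c/(16K^\gamma\sqrt\Lambda)$. Also $A\ge\max_f\tau(f,p)$, so Lemmas A.1 and A.2 give $\mathbb EA\ge c-o(1)$. The same lemmas then yield
$$\mathbb E\tau(s,r)\ge\frac{\kappa c}{8L^2K^\gamma\sqrt\Lambda}-o(1).$$
Since $L$ and $\Lambda$ are $O(\log y)$, both lower bounds follow.

**Step 2: A two-phase environment.** Let $6d\le K$ and $n/T\to1/2$. Draw the first $n$ ratings from $P_{a_1},\dots,P_{a_n}$ and the rest from a single $Q_b$, where $a_t,b\in\mathbb R^d$. In the second phase, set $x_t=0$. By Lemma B.1, every score sequence satisfies
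$$\tau(s,p)=\frac{2\kappa}{T^2}\sum_{t'>n}\sum_{t\le n}\operatorname{sgn}(s_t-s_{t'})\langle a_t,b\rangle .\tag{7}$$
Sort the first-phase rounds by score, breaking ties by time. Below, intervals refer to this order. Each inner sum in (7) is a difference of two interval sums, so
$$\tau(s,p)\le\frac{4\kappa}T\max_I\Big|\sum_{t\in I}\langle a_t,b\rangle\Big|.\tag{8}$$

**Step 3: An adaptive choice of vectors.** Put
$$B=6912\,n/d,\qquad\theta=\tfrac14e^{-2(C_1+1)},\qquad\ell=\lceil d/2\rceil,$$
and assume $n\ge d^2$. These choices give $B\ge d$, $48\sqrt{3Bn/d}=B$ and $e^d\theta^{d/2}\le\frac12e^{-C_1d}$.

We choose $u_1,\dots,u_n,v\in[-1,1]^d$ online so that, whatever scores the judge issues,
$$\max_I\Big|\sum_{t\in I}\langle u_t,v\rangle\Big|\le B,\qquad\sum_t|\langle u_t,v\rangle|\ge\tfrac14\theta^2n\sqrt d.\tag{9}$$

Let $\mathcal K_t$ be the set of $g\in[-1,1]^d$ with $|\sum_{j\in I}\langle g,u_j\rangle|\le B$ for every interval $I$ in the order on the first $t$ rounds. The environment always chooses $u_t\in\mathcal K_{t-1}$.

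Suppose it has done so through round $t$. If $I$ is an interval at time $t$, then $I\cap[j-1]$ was an interval at time $j-1$. Therefore
$$\Big\|\sum_{j\in I}u_j\Big\|_2^2=\sum_{j\in I}\Big(\|u_j\|_2^2+2\sum_{i\in I\cap[j-1]}\langle u_j,u_i\rangle\Big)\le(d+2B)|I|\le3B|I| .$$
Lemma B.3 with $\Delta=3B$ shows that $\mathcal K_t$ has Gaussian measure at least $e^{-C_1d}$. The construction can therefore continue.

Divide the rounds, in time order, into groups of $\ell$. Require in addition that $u_t$ be at distance at least $\theta\sqrt d$ from the span of the earlier vectors in its group. That span has codimension $m'\ge d/2$. A standard Gaussian vector violates the requirement with probability
$$\Pr(\chi^2_{m'}<\theta^2d)\le e^d(1+2/\theta^2)^{-m'/2}\le e^d\theta^{d/2}\le\tfrac12e^{-C_1d}.$$
So a suitable $u_t\in\mathcal K_{t-1}$ exists.

To choose $v$, fix the resulting vectors and a complete group, and let $g$ be standard Gaussian. Conditional on the earlier inner products in the group, $\langle g,u_t\rangle$ is normal with standard deviation at least $\theta\sqrt d$. Bounding its density shows that the conditional mean of $\exp(-|\langle g,u_t\rangle|/(\theta^2\sqrt d))$ is at most $\theta$. By Markov's inequality,
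$$\Pr\Big(\sum_{t\text{ in the group}}|\langle g,u_t\rangle|\le\ell\theta^2\sqrt d\Big)\le e^\ell\theta^\ell\le\tfrac12e^{-C_1d}.$$
Conditional on $g\in\mathcal K_n$, this event has probability at most $1/2$. Hence some $v\in\mathcal K_n$ avoids it for at least half of the complete groups. The complete groups contain at least $n/2$ rounds, which proves (9).

**Step 4: The upper bound in (2).** For $\alpha\in(0,1]$, take $a_t=\alpha u_t/d$ and $b=v/d$. By (8) and (9), the judge has $\tau(s,p)\le C\alpha/d^3$.

Fix a finite grid, depending only on $d$, such that rounding two vectors of $[-1,1]^d$ to it changes their inner product by at most $\theta^2/16$. Let $x_t$ be the rounded $u_t$. Let $\mathcal F$ consist of the linear ensembles with weights in the grid.

The ensemble $f$ whose weight vector is the rounded $v$ vanishes in the second phase. In the first phase,
$$\operatorname{sgn}(f(x_t))\langle u_t,v\rangle\ge|\langle u_t,v\rangle|-\theta^2/8.$$
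By (7) and (9), $\tau(f,p)\ge c_1\alpha d^{-3/2}-o(1)$, where $c_1=\kappa\theta^2/16$.

Choose $d=\min\{\lfloor K/6\rfloor,\lfloor(c_1/c)^{2/3}\rfloor\}$. If $d\ge1$, set $\alpha=cd^{3/2}/c_1$. Then
$$V_\tau(c,K)\le Cc/d^{3/2}\le C(c^2+c/K^{3/2}).$$

**Step 5: The upper bound in (3).** Let $n$ be a multiple of $2^d$, and let $x_1,\dots,x_n$ cycle through $\{\pm1\}^d$. Take $a_t=\alpha x_t/d$ and $b=e_i$, where $i$ is uniform on $[d]$. By (7), the reference judge $x\mapsto x(i)$ has correlation $\kappa\alpha/(2d)-o(1)$.

For every unit vector $z$, we have $\sum_{t\le n}\langle x_t,z\rangle^4\le3n$. Hölder's inequality then gives $\|\sum_{t\in I}x_t\|_2\le(3n)^{1/4}|I|^{3/4}$ for every set $I$.

The first-phase order is independent of $i$. Decompose its intervals dyadically, and bound the maximum at each level by the root of the sum of squares. Averaging over $i$ gives
$$\mathbb E_i\max_I\Big|\sum_{t\in I}x_t(i)\Big|\le2\sum_{j\ge0}\Big(\frac{2^j}d(3n)^{1/2}\Big(\frac{2n}{2^j}\Big)^{3/2}\Big)^{1/2}\le\frac{Cn}{\sqrt d}.$$
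By (8), $\mathbb E\tau(s,p)\le C\alpha d^{-3/2}$.

Choose $d=\min\{\lfloor K/6\rfloor,\lfloor\kappa/(2c)\rfloor\}$. If $d\ge1$, set $\alpha=2cd/\kappa$. Then $V^{\rm obl}_\tau\le Cc/\sqrt d$, as required.

**Step 6: The remaining parameters.** If $d=0$ in Step 4 or Step 5, then $K\le5$ or $c$ exceeds a universal constant. In either case it suffices to show that $V_\tau^{\rm obl}\le2c$. This is immediate for $c>1/2$.

For $c\le1/2$, let $x_t$ alternate between $\pm1$. Let $r_t=2$ with probability $\frac12+cx_t$, and $r_t=1$ otherwise. Then $W(p_t,p_{t'})=c(x_t-x_{t'})$. The reference judge $f(x)=x$ has $\tau(f,p)\to c$, and no score sequence exceeds $c$. ∎

### C.9 Proof of Theorem 4

The representation in C.1 gives $|\Gamma(\mu,p)|\le3D_\Gamma(\bar\mu)$. Also $D_\Gamma(\nu)\ge1-\max_z\nu(z)$.

(i) Dividing the first inequality in (4) by $D_\Gamma(\bar f)D_\Gamma(\bar p)$ gives $\Gamma^\circ(f,p)^2\le\Gamma^\circ(p,p)$. The quantities $\Gamma(\mu,p)$, $D_\Gamma(\bar\mu)$ and $D_\Gamma(\bar p)$ are Lipschitz in $F_{\mu,p}$. Their ratio $\Gamma^\circ$ is uniformly continuous on the region where $|\Gamma|\le3D_\Gamma(\bar\mu)$ and $D_\Gamma(\bar p)\ge\delta/2$. Since $|\Gamma^\circ|\le1$, Lemma A.2 gives the claim.

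(ii) Write $D=D_\Gamma(\bar s)$ and $\zeta=|\Gamma(s,r)-\Gamma(s,p)|$, so that $\mathbb E\zeta\to0$. If $\Gamma(s,p)\le Y$ with $Y\ge0$, then $\Gamma(s,r)\le Y+\min\{\zeta,3D\}$. Hence
$$\Gamma(s,r)/\sqrt D\le Y/\sqrt D+\sqrt{3\zeta}.$$
In both environments below, $D_\Gamma(\bar r)\ge1/4$ with probability tending to one. It therefore suffices to find $Y$ with $\mathbb E[Y/\sqrt D]\le Cc^2$.

For $\rho$, use the four-point environment of C.4, but choose $\sigma$ after round $n$ so that $\sigma\sum_{t'\le n}H(s_{t'})\le0$. The best reference judge has $\rho^\circ\ge\rho\ge c-o(1)$. All but at most $DT$ rounds share one score, and $\sum_tx_t=0$. Thus $|H|\le2DT$. By (5), we may take $Y=6w\varepsilon^2D$. Since $c\ge w\varepsilon$ in the limit, the claim follows.

For $\tau$, use Step 2 of C.8 with $d=\lfloor\kappa^2/(4c^2)\rfloor$ and $n$ a multiple of $2d$. Let $x_t=a_t$ cycle through $\pm e_1,\dots,\pm e_d$, and let $b=e_i$ with $i$ uniform. The reference judge $f(x)=x(i)$ has $\tau(f,p)\to\kappa/(2d)$ and $D_\tau(\bar f)\le1/d+o(1)$. Its corrected coefficient is thus at least $\kappa/(2\sqrt d)-o(1)\ge c-o(1)$.

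Let $m_j$ count the rounds with $x_t=\pm e_j$ that do not receive the most common first-phase score, and put $m=\sum_jm_j$. These counts are independent of $i$, and $D\ge m/T$. Since $\sum_tx_t(i)=0$, each inner sum in (7) is at most $2m_i$. We may therefore take $Y=4\kappa m_i/T$, and
$$\mathbb E_i\big[Y/\sqrt D\big]\le\frac{4\kappa}d\sqrt{\frac mT}\le Cc^2 .\qquad∎$$

## D Limitations

First, the results describe worst-case streams. They do not rule out better performance on stationary data. The constants in the upper bounds, apart from the factor 2 in Theorem 2, are large, so those bounds are informative mainly for small $c$.

Second, some cases remain open. These include Spearman's $\rho$ for $K\le3$, the logarithmic factors in Theorem 3, and the oblivious Kendall value for $K\gg1/c$, which is placed only between orders $c^2$ and $c^{3/2}$.

Third, only the sampling judge is claimed to be computationally efficient. All reference judges are evaluated on every item, so the cost of calling a teacher model is not modeled.
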